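# Which Pseudo-Labeling Rules Keep the Iterated Semi-Supervised Gibbs Algorithm from Overfitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected generalization error (gen-error) of the semi-supervised Gibbs algorithm when pseudo-labeling is iterated, each student becoming the next teacher. For losses in $[0,1]$, we classify all rules that pseudo-label a point from the teacher's prediction at that point. The criterion, which we call *balance*, is an identity on triples of predictions.

Take $n$ labeled and $m\ge n$ unlabeled samples of equal weight, inverse temperature $\alpha$, and deterministic or soft pseudo-labels. Under a balanced rule, the limiting gen-error is a scaled symmetrized KL information and is at most $\alpha/(n+m)$ for every hypothesis class and distribution. Under every other rule, if $C\log(2m)\le\alpha\le cn$, there are a class and a distribution whose gen-error is $\Theta(\sqrt{\alpha/n})$ in all rounds after the first $(m/\alpha)^C$. The constants depend only on the loss and the rule. This is the largest possible order, and it does not improve with $m$.

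For logistic regression with bounded logits, hard, soft, sharpened and confidence-thresholded pseudo-labels are all unbalanced. Every bounded loss admits an explicit balanced rule.

## 1 Introduction

In self-training, a teacher assigns pseudo-labels to unlabeled data, a student is fitted to the labeled and pseudo-labeled data, and the student replaces the teacher. Many rules for producing the pseudo-labels are in use, including hard labels (Lee, 2013), sharpened probabilities (Berthelot et al., 2019) and confidence thresholds (Sohn et al., 2020).

He et al. (2022a) asked how this choice affects overfitting to the labeled data. They modeled the student by a Gibbs algorithm and characterized the gen-error of one round. If the pseudo-labels are independent of the labeled data, their bound is of order $\alpha/(n+m)$, as if every sample were labeled. Otherwise it contains a term of order $n^{-1/2}$, whose coefficient depends on the information shared by the two datasets. They proposed choosing the rule that makes this information small. This leaves open which rules do so, and whether an ordinary rule can actually produce the slower rate.

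We answer both questions for iterated self-training, in the worst case over hypothesis classes and distributions. Our contributions, for losses in $[0,1]$, are as follows.

- We associate with each loss and rule a *circulation*, a signed sum of six expected losses. We call the rule balanced if its circulation vanishes on every triple of predictions.

- For balanced rules with deterministic or soft pseudo-labels, we characterize the limiting gen-error exactly. With equal sample weights it is at most $\alpha/(n+m)$. In any single round, it exceeds the stability constant of the initial teacher by at most $O(\alpha\sqrt{1+\alpha}/(n+m))$.

- Our main result is the converse. For $m\ge n$ and $\log m\lesssim\alpha\lesssim n$, *every* unbalanced rule reaches gen-error of order $\sqrt{\alpha/n}$ on some learning problem after polynomially many rounds, and stays there. In this range, no rule has a limiting worst-case rate strictly between the two.

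- We determine which common rules are balanced. For the logistic loss, no confidence threshold makes hard labels balanced, unless it rejects everything except possibly the two extreme logits.

## 2 Related Works

**The Gibbs algorithm:** Aminian et al. (2021) expressed the gen-error of the supervised Gibbs algorithm as a symmetrized KL information. Bu et al. (2022) extended this to transfer learning, and He et al. (2022a), the closest work to ours, to one round of pseudo-labeling. We use the identity of Aminian et al. and the mutual information bound of Xu and Raginsky (2017).

**Iterated self-training:** He et al. (2022b) express the gen-error of each round through information quantities that must be evaluated for the model at hand. Oymak and Gulcu (2020) and Takahashi (2022) analyze linear classifiers on Gaussian mixtures. We know of no earlier necessary and sufficient condition on the rule for retaining the faster rate.

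**Markov chains:** Harel et al. (2025) prove time-uniform bounds of order $\sqrt{\alpha/n}$ for processes with a Gibbs stationary law. Li et al. (2020) obtain order $1/n$ for Langevin dynamics, with a factor exponential in $\alpha$. General perturbation bounds depend on the mixing time (Rudolf et al., 2024).

**Ideas used in the proofs:** Balance is a form of Kolmogorov's cycle criterion, and the reversibility of synchronous dynamics with symmetric couplings is classical (Peretto, 1984). That irreversible chains can amplify small energy differences is known from kinetic proofreading (Hopfield, 1974; Owen et al., 2020). Accumulating weak evidence with a random walk goes back to Hellman and Cover (1970). Our lower bound builds such an amplifier from any nonzero circulation and makes it insensitive to the larger fluctuations of the unlabeled sample. The finite-round upper bound uses analytic depoissonization (Jacquet and Szpankowski, 1998) and a Cauchy–Schwarz step familiar from thermodynamic uncertainty relations (Koyuk and Seifert, 2020).

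## 3 Iterated Self-Training Via The Gibbs Algorithm

### 3.1 Problem Formulation

The labeled dataset $S_{\rm l}=\{(X_i,Y_i)\}_{i=1}^n$ is drawn i.i.d. from $P$, with labels in a finite set $\mathcal Y$. The unlabeled dataset $S_{\rm u}=\{X_i\}_{i=n+1}^{n+m}$ is an independent i.i.d. sample from $P_X$. Put $\lambda=m/n$.

A hypothesis $w\in\mathcal W$ maps features to a set $\mathcal S$ of *scores*, such as logits, probability vectors or labels. All spaces are standard Borel and all maps are measurable. For a loss $\ell:\mathcal S\times\mathcal Y\to[0,1]$, write
$$L_{\rm E}(w,S_{\rm l})=\frac1n\sum_{i=1}^n\ell(w(X_i),Y_i),\qquad L_{\rm P}(w)=\mathbb E\,\ell(w(X),Y).$$

A *pseudo-labeling rule* assigns to each score $s$ a distribution $\varphi(\cdot|s)$ on $\mathcal Y\cup\{\perp\}$. The symbol $\perp$ means that the point is discarded, and $\ell(\cdot,\perp)=0$. The expected loss of a student score $s'$ against a teacher score $s$, and its average over $S_{\rm u}$, are
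$$D(s,s')=\sum_y\varphi(y|s)\ell(s',y),\qquad D_{\rm u}(w,w')=\frac1m\sum_{i=n+1}^{n+m}D(w(X_i),w'(X_i)).$$

Fix a prior $\pi$, an inverse temperature $\alpha>0$ and a mixing weight $\eta>0$. Set
$$\beta=\frac{\alpha}{1+\eta},\qquad\gamma=\frac{\eta\alpha}{1+\eta}.$$
Given the teacher $W_t=w$, the student $W_{t+1}$ is drawn from
$$K(w,{\rm d}w')\propto\pi({\rm d}w')\exp\big(-\beta L_{\rm E}(w',S_{\rm l})-\gamma D_{\rm u}(w,w')\big).\tag{1}$$
The weighting is that of He et al. (2022a), and $\eta=\lambda$ gives all $n+m$ samples equal weight. The same datasets are used in every round.

We refer to (1) as self-training with *soft* pseudo-labels. With *sampled* pseudo-labels, each round draws independent $\hat Y_i\sim\varphi(\cdot|w(X_i))$ and replaces $D_{\rm u}(w,w')$ by $\frac1m\sum_i\ell(w'(X_i),\hat Y_i)$. The two versions coincide for deterministic rules.

The gen-error in round $T$ is
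$$\overline{\rm gen}_T=\mathbb E\big[L_{\rm P}(W_T)-L_{\rm E}(W_T,S_{\rm l})\big].$$
The initial teacher $W_0$ may depend on both datasets. It is *$\tau$-stable* if replacing one labeled sample changes its conditional law by at most $\tau$ in total variation. For example, the supervised Gibbs law $\pi_{\rm l}\propto\pi e^{-\beta L_{\rm E}}$ is $(\beta/n)$-stable.

We write $I_{\rm SKL}(A;B)$ for the sum of the two KL divergences between $P_{A,B}$ and $P_A\otimes P_B$. Its conditional version averages over the conditioning variable. The symbol $C_0$ denotes an absolute constant that may change between occurrences.

**Definition 1.** The *circulation* of three scores is
$$\Gamma(s_0,s_1,s_2)=\sum_{l\in\mathbb Z_3}\big[D(s_{l+1},s_l)-D(s_l,s_{l+1})\big].$$
The rule $\varphi$ is *balanced* for $\ell$ if $\Gamma$ vanishes on $\mathcal S^3$.

Balance does not involve the hypothesis class, the prior or the data.

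### 3.2 Main Results

We first record elementary bounds that hold for all rules.

**Proposition 1.** *For any rule, with soft or sampled pseudo-labels, $\overline{\rm gen}_\infty=\lim_T\overline{\rm gen}_T$ exists and does not depend on $W_0$. For $T\ge1$:*

1. *$|\overline{\rm gen}_T|\le\sqrt{\alpha/(2n)}$.*
2. *If $W_0$ is $\tau$-stable, then $|\overline{\rm gen}_T|\le\tau+\min\{T,e^\alpha\}\beta/n$.*
3. *The soft and sampled versions of $\overline{\rm gen}_T$ differ by at most $\min\{T,e^\alpha\}\alpha^2/m$.*

The proof is in Appendix A. By part 2, all rules behave alike for a few rounds after a stable start. The next two theorems show how they separate afterwards.

**Theorem 1 (Balanced rules).** *Let $\varphi$ be balanced and let the pseudo-labels be soft. Let $(W,W')$ be two consecutive hypotheses of the stationary chain. For every hypothesis class, prior and data distribution,*
$$0\le\overline{\rm gen}_\infty=\frac{1+\eta}{2\alpha}\,I_{\rm SKL}(W,W';S_{\rm l}|S_{\rm u})\le\frac{\alpha}{(1+\eta)n}.\tag{2}$$
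*If $W_0$ is $\tau$-stable, then also*
$$\sup_{T\ge0}|\overline{\rm gen}_T|\le\tau+\frac{C_0\,\alpha\sqrt{1+\alpha}}{(1+\eta)n}.\tag{3}$$

The proof is in Appendix B. Under balance, teacher and student form the two blocks of a Gibbs sampler whose target is a supervised Gibbs law on pairs of hypotheses.

**Theorem 2 (Unbalanced rules).** *Let $\varphi$ be unbalanced. There are $c,C>0$, depending only on $\ell$ and $\varphi$, such that the following holds. Suppose that*
$$1\le\eta\le\lambda,\qquad C\log(2\eta n)\le\alpha\le cn.$$
*Then there are a data distribution and a finite hypothesis class for which, with the uniform prior, any initial teacher, and either soft or sampled pseudo-labels,*
$$\overline{\rm gen}_T\ge c\sqrt{\frac\alpha n}\qquad\text{for all }T\ge\Big(\frac{\eta n}{\alpha}\Big)^C.\tag{4}$$

The proof is in Appendix C. Part 1 of Proposition 1 shows that (4) is tight up to the constant. By part 2, a logarithmic lower bound on $\alpha$ and a polynomial number of rounds are both necessary.

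The proof uses three scores with nonzero circulation to make self-training follow the edges of a prescribed directed graph. The graph has many arms of length $R$. Along each arm the walk has a small drift, proportional to how well one predictor happens to fit the labeled sample. The walk therefore chooses an arm as a Gibbs algorithm would at inverse temperature of order $R\beta$. Taking $R$ large undoes the small weight given to the labeled data.

### 3.3 Effect of the Ratio of Unlabeled to Labeled Samples

We now take $\eta=\lambda$ and return to the shared information studied by He et al. (2022a). Let $\hat S_{\rm u}$ consist of $S_{\rm u}$ and the soft pseudo-labels produced by a stationary teacher.

**Corollary 1.** *Let $\eta=\lambda\ge1$ and let the pseudo-labels be soft. If the rule is balanced, every learning problem satisfies*
$$\overline{\rm gen}_\infty\le\frac{\alpha}{n+m},\qquad I(\hat S_{\rm u};S_{\rm l})\le\frac{2\alpha^2}{(1+\lambda)^2n}.$$
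*If it is unbalanced and $C\log(2m)\le\alpha\le cn$, some learning problem satisfies*
$$\overline{\rm gen}_\infty\ge c\sqrt{\frac\alpha n},\qquad I(\hat S_{\rm u};S_{\rm l})\ge\Big(2c^2-\frac1{1+\lambda}\Big)\alpha.$$

The proof is in Appendix D. For example, let $\alpha=cn$ and let $n$ be large. The limiting gen-error of a balanced rule is at most $c/(1+\lambda)$. An unbalanced rule can have gen-error at least $c^{3/2}$, whatever $\lambda$ is, after $(\lambda/c)^C$ rounds. This number of rounds does not grow with $n$.

## 4 An Application to Logistic Regression and the Choice of a Rule

Let $\mathcal Y=\{-1,+1\}$, suppose that no point is discarded, and put $\delta(s)=\ell(s,+1)-\ell(s,-1)$. Then
$$D(s,s')=\ell(s',-1)+\varphi(+1|s)\,\delta(s').$$
By the shoelace formula, $|\Gamma(s_0,s_1,s_2)|$ is twice the area of the triangle with vertices $(\varphi(+1|s_l),\delta(s_l))$. This proves the following test.

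**Proposition 2.** *A binary rule that discards no point is balanced if and only if the points $(\varphi(+1|s),\delta(s))$, $s\in\mathcal S$, lie on one line.*

**Logistic regression.** Let $\mathcal S=[-B,B]$ and $\ell(s,y)=\log(1+e^{-ys})/\log(1+e^B)$. Here $\delta(s)$ is proportional to $s$, so balance requires $\varphi(+1|s)$ to be affine in the logit. This fails for hard labels ${\rm sgn}(s)$. It also fails for $\varphi(+1|s)=1/(1+e^{-as})$ with any $a>0$, which covers the model's own probabilities and their sharpened versions.

For real scores, the class constructed in Theorem 2 consists of linear predictors with weights in $\{0,1\}$. The lower bound therefore applies to logistic regression with a suitable prior.

**Confidence thresholds.** Let the rule return ${\rm sgn}(s)$ when $|s|\ge t$ and $\perp$ otherwise, where $0<t<B$. Then
$$\Gamma(0,t,B)=\ell(t,+1)-\ell(B,+1)>0,$$
so the rule is unbalanced for every such threshold.

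**Balanced rules.** A rule is balanced whenever $D$ is a symmetric function plus functions of one argument. This covers hard labels with the zero-one loss. It also covers the Brier loss $\ell(s,y)=\frac12\|s-e_y\|^2$ on probability vectors with $\varphi(\cdot|s)=s$.

For an arbitrary loss, let $\bar\ell(s)$ be the average of $\ell(s,y)$ over $y\in\mathcal Y$, and define
$$\varphi(y|s)=\frac{1+\bar\ell(s)-\ell(s,y)}{|\mathcal Y|}.$$
This rule favors the labels on which the teacher has smaller loss. It is balanced because
$$D(s,s')=\bar\ell(s')+\bar\ell(s)\bar\ell(s')-\frac1{|\mathcal Y|}\sum_y\ell(s,y)\ell(s',y).$$

## 5 Concluding Remarks

In the range of Theorem 2, a single identity between the loss and the rule decides whether unlabeled data protect the iterated Gibbs algorithm from overfitting in the worst case.

The results have three limits. The lower bound uses a constructed class, so an unbalanced rule may still behave well on a particular model. We control the gen-error and make no claim about the excess risk. Finally, for a randomized balanced rule with sampled pseudo-labels, our upper bounds carry the extra term in part 3 of Proposition 1. That term vanishes as $m\to\infty$, but we do not know its sharp form.

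## Appendix A. Proof of Proposition 1

We use two standard facts for losses in $[0,1]$. The gen-error of any output $W$ satisfies
$$|\overline{\rm gen}|\le\sqrt{I(W;S_{\rm l})/(2n)}\tag{5}$$
(Xu and Raginsky, 2017, Theorem 1). Also, a $\tau$-stable output has $|\overline{\rm gen}|\le\tau$, as one sees by replacing each labeled sample with an independent copy.

Both the soft and the sampled kernel satisfy
$$e^{-\gamma}\pi_{\rm l}\le K(w,\cdot)\le e^\gamma\pi_{\rm l}.\tag{6}$$
They therefore contract total variation by the factor $1-e^{-\gamma}$, and each has a unique limiting law. Moreover, if two such kernels differ by at most $\epsilon$ in total variation, their $T$-step laws from a common start differ by at most $\min\{T,e^\gamma\}\epsilon$.

For part 1, the conditional law of $W_T$ has density at most $e^\alpha$ with respect to $\pi$. Hence $I(W_T;S_{\rm l})\le\alpha$, and (5) applies.

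For part 2, replacing one labeled sample tilts the student's law by $e^F$ with $|F|\le\beta/n$. Along the tilts $e^{\theta F}$, the probability of an event has derivative equal to its covariance with $F$. The kernel thus changes by at most $\beta/n$ in total variation, and the claim follows by stability.

Part 3 follows from the next lemma with $m'=m$. The kernels differ by at most $\gamma^2/(2m)$ in total variation, and $L_{\rm P}-L_{\rm E}$ takes values in $[-1,1]$.

**Lemma 1.** *Suppose that $m'$ pseudo-labeled points enter the student's exponent, each with weight $\gamma/m$. Then the density of the sampled kernel with respect to the soft kernel lies in $[e^{-\chi},e^\chi]$, where $\chi=m'\gamma^2/(2m^2)$.*

*Proof.* Fix the teacher and let $Q$ be the soft law of the student. Let $\xi(w)$ be the sampled exponent minus the soft exponent. Each difference $\xi(w')-\xi(w)$ is a sum of $m'$ independent centered terms of range at most $2\gamma/m$. Hoeffding's lemma gives $\mathbb Ee^{\xi(w')-\xi(w)}\le e^\chi$.

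The density at $w$ is
$$\mathbb E\Big[\Big(\int e^{\xi(w')-\xi(w)}Q({\rm d}w')\Big)^{-1}\Big].$$
Jensen's inequality for $\mathbb E$ bounds it below by $e^{-\chi}$. Jensen's inequality for $Q$ bounds it above by $\int\mathbb Ee^{\xi(w)-\xi(w')}Q({\rm d}w')\le e^\chi$. ∎

## Appendix B. Proof of Theorem 1

### B.1 The Limiting Gen-Error

Fix a score $s_*$ and put $\psi(s)=D(s,s_*)-D(s_*,s)$. Balance on $(s_*,s,s')$ gives $D(s,s')-D(s',s)=\psi(s)-\psi(s')$. Hence $\tilde D(s,s')=D(s,s')-\psi(s)$ is symmetric. Replacing $D$ by $\tilde D$ does not change (1).

Define the symmetric law
$$\nu({\rm d}w,{\rm d}w')\propto\pi({\rm d}w)\pi({\rm d}w')\,e^{-\gamma\tilde D_{\rm u}(w,w')}\,e^{-\beta L_{\rm E}(w,S_{\rm l})-\beta L_{\rm E}(w',S_{\rm l})}.\tag{7}$$
Its two marginals agree, and both conditional laws are given by $K$. It is therefore the law of $(W,W')$ given the data.

Given $S_{\rm u}$, equation (7) is a supervised Gibbs algorithm on pairs. Its inverse temperature is $2\beta$, and its loss is the average of the two losses. Its gen-error, averaged over $S_{\rm u}$, equals $\overline{\rm gen}_\infty$.

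The gen-error of a Gibbs algorithm equals the symmetrized KL information between output and sample, divided by the inverse temperature (Aminian et al., 2021, Theorem 1). This gives the equality and the nonnegativity in (2). By (5),
$$\overline{\rm gen}_\infty^{\,2}\le\frac{I(W,W';S_{\rm l}|S_{\rm u})}{2n}\le\frac{2\beta\,\overline{\rm gen}_\infty}{2n},$$
which completes the proof of (2).

### B.2 Two Lemmas for Finitely Many Rounds

Norms and inner products below are taken with respect to a probability measure $\nu$.

**Lemma 2.** *Let $A$ be a self-adjoint, positive semidefinite Markov operator on $L^2(\nu)$. Let $k\ge1$, $\|r\|_1\le1$, $\|r\|_\infty\le e^k$ and $\|g\|_\infty\le1$. For every integer $j\ge4k$,*
$$|\langle r,(A-I)A^jg\rangle|\le C_0\sqrt k/j.$$

*Proof.* We use the theorem of Liskevich and Perelmuter (1995): a symmetric Markov semigroup extends to contractions of $L^p$, $1<p<\infty$, at all complex times with $|\arg z|\le\arccos|1-2/p|$.

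Let $H(z)=\langle r,e^{z(A-I)}g\rangle$ and $\vartheta=\arg z$. For $0<|\vartheta|<\pi/2$, take $p=2/(1-\cos\vartheta)$. Since $\|r\|_{p/(p-1)}\le e^{k/p}$,
$$|H(z)|\le e^{k(1-\cos\vartheta)/2}\le e^{k\vartheta^2/4}.$$
This also holds for $\vartheta=0$.

Let $|z|=j$ and $|\vartheta|\le\pi/4$. On the disc of radius $j/(2\sqrt k)$ around $z$, the argument differs from $\vartheta$ by at most $\min\{\pi/6,1/\sqrt k\}$. Cauchy's estimate gives $|H'(z)|\le(4\sqrt k/j)e^{k\vartheta^2/2}$.

Now consider
$$\Psi(z)=e^zH'(z)=\langle r,(A-I)e^{zA}g\rangle=\sum_{i\ge0}\langle r,(A-I)A^ig\rangle\frac{z^i}{i!}$$
on the circle $|z|=j$. For $|\vartheta|\le\pi/4$, we have $1-\cos\vartheta\ge0.45\vartheta^2$, so
$$e^{-j}|\Psi(z)|\le(4\sqrt k/j)e^{-j\vartheta^2/4}.$$
For $|\vartheta|>\pi/4$, we use that the spectrum of $A$ lies in $[0,1]$ and that $\|r\|_2\le e^{k/2}$. This gives
$$e^{-j}|\Psi(z)|\le e^{k/2-j(1-1/\sqrt2)}\le e^{-j/8}.$$
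Cauchy's coefficient formula and $j!\le e\sqrt j\,(j/e)^j$ bound the quantity in the lemma by $e\sqrt j$ times the circular average of $e^{-j}|\Psi|$. This is at most $C_0\sqrt k/j$. ∎

**Lemma 3.** *Let $\nu_\theta\propto e^{\theta F}\nu_0$, $\theta\in[0,1]$, be laws on $\mathcal W^2$ with $|F|\le\delta$. Let $k\ge1$ and let $\mu$ be a law with $\mu\le e^k\nu_\theta$ for all $\theta$. Starting from $\mu$, alternately resample the two coordinates from their conditional laws under $\nu_\theta$. After any number $T$ of steps, the laws for $\theta=0$ and $\theta=1$ differ by at most $C_0\delta\sqrt k$ in total variation.*

*Proof.* Fix $\theta$ and $g:\mathcal W^2\to[0,1]$, and work in $L^2(\nu_\theta)$. Let $P_t$ be conditional expectation given the coordinate retained at step $t$, so that $P_{t+2}=P_t$. Define
$$\rho_0=\frac{{\rm d}\mu}{{\rm d}\nu_\theta},\quad\rho_t=P_t\rho_{t-1},\qquad h_T=g,\quad h_{t-1}=P_th_t,\qquad\nabla_t=h_t-h_{t-1}.$$
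Each $\rho_t$ is a density bounded by $e^k$, and $0\le h_t\le1$. For fixed $h$, we have $\partial_\theta P_th=P_t(F(h-P_th))$. The derivative of the final expectation of $g$ is therefore
$$\Sigma=\sum_{t=1}^T\langle\rho_t,F\nabla_t\rangle.$$
It suffices to show that $|\Sigma|\le C_0\delta\sqrt k$.

Put $a_t^2=\langle\rho_t,\nabla_t^2\rangle$ and $b_t=\|\sqrt{\rho_t}-\sqrt{\rho_{t-1}}\|_2$. Then
$$a_t^2=\langle\rho_t,h_t^2\rangle-\langle\rho_{t-1},h_{t-1}^2\rangle,$$
$$b_t^2\le\langle\rho_{t-1},\log(\rho_{t-1}/\rho_t)\rangle=\langle\rho_{t-1},\log\rho_{t-1}\rangle-\langle\rho_t,\log\rho_t\rangle.$$
Both expressions telescope, so $\sum a_t^2\le1$ and $\sum b_t^2\le k$. In particular, $|\Sigma|\le\delta\sqrt T$, and we may assume that $T>100k$.

If $T$ is odd, discard the last term of $\Sigma$ at cost $\delta$. For even $t$, put $r_t=\min\{\rho_{t-1},\rho_t\}$. Terms $t-1$ and $t$ add up to
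$$\langle r_t,F(h_t-h_{t-2})\rangle+\langle\rho_t-r_t,F\nabla_t\rangle+\langle\rho_{t-1}-r_t,F\nabla_{t-1}\rangle.\tag{8}$$
For $i\in\{t-1,t\}$, we have $0\le\rho_i-r_t\le2\sqrt{\rho_i}\,|\sqrt{\rho_t}-\sqrt{\rho_{t-1}}|$. By Cauchy–Schwarz, the last two terms of (8) contribute at most
$$2\delta\sum_{t\text{ even}}b_t(a_t+a_{t-1})\le2\delta\sqrt{2k}.$$

It remains to sum the first term of (8). For $t\le T/2$, let $A=P_{t+1}P_tP_{t+1}$ and $j=\lfloor(T-1-t)/2\rfloor\ge T/5$. Then $h_t-h_{t-2}=(I-A)A^jh_{t+2j}$. Lemma 2 with $r=r_tF/\delta$ bounds each of these terms by $C_0\delta\sqrt k/T$.

For $t>T/2$, summation by parts bounds the total by
$$2\delta+\delta\sum_t\|r_{t+2}-r_t\|_1\le2\delta+\delta\sum_t\big(\|\rho_{t+2}-\rho_t\|_1+\|\rho_{t+1}-\rho_{t-1}\|_1\big).$$
For $i\in\{t-1,t\}$, let $A=P_iP_{i+1}P_i$ and $j=\lfloor(i-1)/2\rfloor\ge T/5$. Then $\rho_{i+2}-\rho_i=(A-I)A^j\rho_{i-2j}$. By Lemma 2 and duality, its $L^1$ norm is at most $C_0\sqrt k/T$. Adding the bounds proves the lemma. ∎

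### B.3 Proof of (3)

We may assume that $\delta=2\beta/n\le1$. Fix $S_{\rm u}$ and two labeled datasets that differ in one sample. Their laws (7), denoted $\nu_0$ and $\nu_1$, differ by a tilt $e^F$ with $|F|\le\delta$.

By Appendix A, the two laws of $(W_0,W_1,W_2)$ are within $\tau+2\beta/n$ in total variation. Let $\mu$ be the law of $(W_1,W_2)$ under the first dataset. By (6), the law of $W_1$ is at most $e^\gamma\pi_{\rm l}$, while the stationary law is at least $e^{-\gamma}\pi_{\rm l}$. Hence $\mu\le e^{2\gamma}\nu_0\le e^{2\gamma+2}\nu_\theta$.

The sequence $(W_1,W_2),(W_3,W_2),(W_3,W_4),\dots$ is the sampler of Lemma 3. Taking $k=2\gamma+2$ shows that every $W_T$ is $(\tau+C_0\beta\sqrt{1+\gamma}/n)$-stable, which proves (3). ∎

## Appendix C. Proof of Theorem 2

### C.1 Parameters

Choose scores with $\Gamma=\Gamma(s_0,s_1,s_2)>0$, reversing their order if necessary. If they had equal losses on every label, $\Gamma$ would vanish. Hence there are a label $y_0$ and $s_+,s_-\in\{s_0,s_1,s_2\}$ with
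$$\Delta=\ell(s_-,y_0)-\ell(s_+,y_0)>0.$$
Put $\varepsilon=\Gamma/10^4$ and $c_1=\varepsilon\Delta/17$. Let $\Lambda\ge1$ be a sufficiently large constant depending only on $\varepsilon$ and $\Delta$. Define
$$\varrho=\sqrt{\gamma/n},\quad R=\lceil\eta/\varrho\rceil,\quad L=\log R,\quad d=\lfloor\gamma/(\Lambda L)\rfloor,\quad k=\gamma/d.$$
We have $\alpha/2\le\gamma\le\alpha$. For large $C$, the lower bound on $\alpha$ gives $L\le\log(2\eta n)$ and $d\ge1$. Consequently $\Lambda L\le k\le2\Lambda L$.

We choose $c$ after $\Lambda$, so that $\varrho\le\sqrt c$ is as small as needed. Below, $o(1)$ denotes a quantity whose absolute value has a deterministic bound tending to zero as $\varrho\to0$, uniformly in the other parameters. Note that $R\ge1/\varrho\to\infty$.

The fluctuations of the labeled and unlabeled samples will have scales
$$u=\beta\sqrt{\frac L{nd}}=\frac\varrho\eta\sqrt{kL},\qquad u'=\gamma\sqrt{\frac L{md}}\le\frac\varrho{\sqrt\eta}\sqrt{kL}.$$
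The inequality uses $\eta\le m/n$. Since $\eta/\varrho\le R\le2\eta/\varrho$,
$$\sqrt\Lambda\,L\le Ru\le3\sqrt\Lambda\,L,\qquad\sqrt R\,(u+u')\le4\sqrt{\Lambda\varrho}\,L=o(L).\tag{9}$$

### C.2 The Learning Problem

**The graph.** Let $M\in[R^2,2R^2)$ be a power of two. Take a rooted complete binary tree with $M$ leaves. Below leaf $h$, attach a path of $R$ new vertices, called arm $h$. Turn the resulting tree into a directed graph $G$ in two steps.

- Replace the edge between each parent $v$ and child $v'$ by a directed triangle $v\to r\to v'\to v$. The new vertex $r$ is a *relay* and belongs to $v'$.
- Attach to each tree vertex a directed 4-cycle through three new vertices, which belong to that tree vertex.

For large $R$, the graph has at most $R^4$ vertices, and the tree has depth at most $2R$. Every vertex meets at most eight edges, and two vertices are joined by at most one edge.

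The $t$-th vertex of arm $h$, and the vertices belonging to it, have level ${\rm lev}(j)=t$ and arm index $h(j)=h$. All other vertices have level $0$ and an arbitrary arm index. Set $\kappa(j)=0$ at level $0$. At positive levels, set $\kappa(j)=2$ for relays and $\kappa(j)=1$ otherwise.

**Random scores.** Generate a vector $x=(x_j)_{j\in G}$ as follows, with numbers $b_e(\sigma)\in[0,1]$ to be chosen.

1. Draw a *type* $\sigma$ uniformly from $\{-1,+1\}^M$.
2. For each edge $e$, independently draw a tail score and a head score. The pair $(s_l,s_{l'})$ has probability
$$\tfrac19\big(1+b_e(\sigma)\,[\mathbf 1\{l'=l+1\}-\mathbf 1\{l'=l-1\}]\big),\qquad l,l'\in\mathbb Z_3.$$
Both marginals are uniform.
3. Give each vertex eight slots. Each incident edge fills one slot with its score at that end. Fill the other slots with independent uniform elements of $\{s_0,s_1,s_2\}$.
4. Independently for each $j$, with probability $1-\varepsilon$ let $x_j$ be the content of a uniformly chosen slot. Otherwise let $x_j=s_\pm$ with probability $\frac12\pm\frac14\kappa(j)\sigma_{h(j)}$.

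Given $\sigma$, the scores on disjoint vertex sets with no edges between them are jointly independent. The conditional law $\mu_j$ of $x_j$ does not depend on the $b_e$, and it is within $\varepsilon$ of uniform in total variation.

Let $D_0$ be the average of $D$ over the nine pairs of scores. Then $|(\mu_i\otimes\mu_j)(D)-D_0|\le2\varepsilon$. For an edge $e=(i\to j)$, the two scores are coupled only when both vertices choose the slot of $e$. Hence
$$\mathbb E[D(x_i,x_j)|\sigma]=(\mu_i\otimes\mu_j)(D)-\Big(\frac{1-\varepsilon}8\Big)^2\frac\Gamma9\,b_e(\sigma).$$
For the reversed pair $(j,i)$, the last term has the opposite sign. The coefficient of $b_e(\sigma)$ exceeds $7\varepsilon$. We can therefore choose the $b_e(\sigma)$ so that, **for every type**,
$$\mathbb E[D(x_i,x_j)|\sigma]\ \begin{cases}=D_0-5\varepsilon&\text{if }i\to j\text{ is an edge},\\\ \ge D_0-2\varepsilon&\text{for all other }i\ne j.\end{cases}\tag{10}$$
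Imposing the equality type by type is what prevents the unlabeled sample from creating a drift of its own.

Unconditionally, all $x_j$ have the same law. Thus $\mathbb ED(x_j,x_j)$ and $\ell_0=\mathbb E\ell(x_j,y_0)$ do not depend on $j$. Moreover,
$$\mathbb E[\ell(x_j,y_0)|\sigma]=\ell_0-\tfrac14\varepsilon\Delta\,\kappa(j)\sigma_{h(j)}.\tag{11}$$

**Data and hypotheses.** A feature consists of a uniform block index in $[d]$ and an independent score vector $x$. Its label is $y_0$. The class is $\mathcal W=G^d$, where $w=(j_1,\dots,j_d)$ predicts $x_{j_b}$ on a point of block $b$. Every hypothesis has population risk $\ell_0$. For real scores, placing $x$ in the $b$-th block of an otherwise zero vector makes each hypothesis a linear predictor with weights in $\{0,1\}$.

The uniform prior is a product and the exponent in (1) is a sum over blocks. Given the data, each coordinate of $W_t$ is therefore a Markov chain on $G$. This holds for sampled pseudo-labels as well.

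Fix one block, with $n'$ labeled and $m'$ unlabeled points. Denote its chain by $J_t$ and its kernel by $K$. With sums over the points of this block, define
$$f(j)=\frac\beta n\sum_{x\text{ labeled}}\big(\ell_0-\ell(x_j,y_0)\big),\qquad U(i,j)=\frac\gamma m\sum_{x\text{ unlabeled}}\big(D(x_i,x_j)-D_0+5\varepsilon\big).$$
The block contributes $\mathbb Ef(J_T)/\beta$ to $\overline{\rm gen}_T$. Put $\omega(i,j)=e^{f(j)-U(i,j)}$ and $Z_i=\sum_j\omega(i,j)$. By Lemma 1, both versions of the kernel satisfy
$$e^{-\chi}\,\frac{\omega(i,j)}{Z_i}\le K(i,j)\le e^\chi\,\frac{\omega(i,j)}{Z_i},\qquad\chi=\frac{m'\gamma^2}{2m^2}.\tag{12}$$

By (11), we may decompose
$$f(j)=\kappa(j)V_{h(j)}+\zeta(j),\qquad V_h=\frac{\varepsilon\Delta\beta}{4n}\sum_{x\text{ labeled}}\sigma_h.\tag{13}$$
Given the counts and the types, $\zeta(j)$ is a sum of $n'$ independent centered terms, each of range at most $\beta/n$.

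### C.3 A Good Event

We claim that, on an event $\mathcal E$ of probability at least $1-R^{-4}$, all of the following hold.

**(a)** $n/(2d)\le n'\le2n/d$ and $m/(2d)\le m'\le2m/d$.

**(b)** For all $h,i,j$, we have $|V_h|\le C_0u$, $|\zeta(j)|\le C_0u$ and $|U(i,j)-\mathbb E[U(i,j)|m']|\le C_0u'$.

**(c)** For every tree path starting at the root, summing over its triangles $(v,r,v')$ gives
$$\Big|\sum\big[\zeta(r)-\zeta(v)-U(v,r)+U(v',v)\big]\Big|\le C_0\sqrt R\,(u+u').$$

**(d)** $\max_hV_h\ge c_1u$.

Part (a) follows from Chernoff's bound, because $m/d\ge n/d=k/\varrho^2\ge L/\varrho^2$. Condition on counts satisfying (a). Part (b) then follows from Hoeffding's inequality and a union bound over $O(R^8)$ variables.

For (c), condition also on the types. Each data point contributes one bounded term per triangle, and this term is centered by (10) or by the definition of $\zeta$. Split the triangles of the path into three classes by position modulo $3$. Within a class, their vertex sets are disjoint and nonadjacent, so all the terms are independent. Hoeffding's inequality for each class and a union bound over paths give (c).

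For (d), a sum of $n'$ independent fair signs is at least $\sqrt{n'L}/3$ with probability at least $e^{-L}$, provided that $L$ is large and $L/n'$ is small. This is the reverse Chernoff bound of Klein and Young (2015). Each $V_h$ is thus at least $c_1u$ with probability at least $1/R$. The $M\ge R^2$ variables $V_h$ are independent, so (d) fails with probability at most $e^{-R}$. This proves the claim.

We next estimate the kernel on $\mathcal E$. By (9),
$$R\chi\le Ru'^2/L=o(L).$$
By (10), $\mathbb E[U(i,j)|m']$ is zero on edges and is at least $3\varepsilon k/2$ for other pairs $i\ne j$. On the diagonal it has a common value $-\log q$, with $|\log q|\le4k$.

Using (b) and (9), the weight $\omega(i,j)$ is therefore $R^{o(1)}$ on edges, $qR^{o(1)}$ on the diagonal, and at most $R^{o(1)-3\varepsilon\Lambda/2}$ elsewhere. Take $\varepsilon\Lambda\ge12$ and put $p=1/(1+q)$. Then $Z_i=R^{o(1)}/p$, and
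$$K(i,j)=pR^{o(1)}\text{ on edges},\qquad K(i,i)=(1-p)R^{o(1)},\qquad\sum_{j\ne i,\ i\not\to j}K(i,j)\le pR^{-\varepsilon\Lambda}.\tag{14}$$

### C.4 The Stationary Law and the Time to Reach It

Continue to work on $\mathcal E$. Let $\tilde K$ be obtained from $K$ by staying in place whenever $K$ would make a move that is not an edge. It is irreducible. Let $\tilde\nu$ be its stationary law.

Deleting the edges of one triangle or 4-cycle leaves one component for each of its vertices. Each component has exactly one entering and one leaving edge. The stationary flow $\tilde\nu(i)K(i,j)$ is therefore constant around that cycle. For a triangle $(v,r,v')$, equation (12) gives
$$\log\frac{\tilde\nu(v')}{Z_{v'}}-\log\frac{\tilde\nu(v)}{Z_v}=f(r)-f(v)-U(v,r)+U(v',v)+O(\chi).$$

By (13), $f(r)-f(v)$ equals $\zeta(r)-\zeta(v)$ plus a drift. The drift is $0$ in the binary tree, $2V_h$ in the first triangle of arm $h$, and $V_h$ in its other triangles. Sum from the root and apply (b), (c) and (9). For every tree vertex $j$,
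$$\log\tilde\nu(j)=\text{const}+{\rm lev}(j)V_{h(j)}+o(L).$$
Every other vertex shares a cycle with the tree vertex to which it belongs, so (14) extends the formula to all of $G$. After normalization,
$$\tilde\nu(j)=R^{o(1)}\nu^*(j),\qquad\nu^*(j)\propto\exp\big({\rm lev}(j)V_{h(j)}\big).\tag{15}$$
In particular, (b) and (9) give $\min_j\tilde\nu(j)\ge R^{-C_0\sqrt\Lambda}$.

Let $Q=\tilde K^{12}$. We claim that every edge $i\to j$ satisfies
$$Q(i,i)\ge R^{-1},\qquad Q(i,j)\ge pR^{-1}.$$
If $p\le1/2$, this follows from (14) using holding steps. Suppose that $p>1/2$. The cycle containing $i\to j$ has a tree vertex, which can be reached from $i$ in at most three steps. Both $i$ and $j$ can be reached from it in at most three steps. That vertex lies on cycles of lengths $3$ and $4$, so it has closed walks of every length at least $6$. There are thus walks of length exactly $12$ from $i$ to $i$ and from $i$ to $j$, and (14) again proves the claim.

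For any function $g$ on $G$,
$$\operatorname{Var}_{\tilde\nu}g-\operatorname{Var}_{\tilde\nu}Qg=\sum_i\tilde\nu(i)\operatorname{Var}_{Q(i,\cdot)}g\ \ge\ pR^{-2}\min_i\tilde\nu(i)\,\max_{i\to j}(g(i)-g(j))^2.$$
By connectivity, the last maximum is at least $R^{-8}\operatorname{Var}_{\tilde\nu}g$. Thus $Q$ contracts variance by the factor $1-pR^{-B_*}$, where $B_*=C_0\sqrt\Lambda$.

Set $T_0=12\lceil R^{B_*+1}/p\rceil$. From any starting point, the law of $\tilde K$ after $T_0$ steps is within $(\min\tilde\nu)^{-1/2}e^{-R/2}=o(1)$ of $\tilde\nu$ in total variation. By (14), the chains $K$ and $\tilde K$ can be coupled to agree during these steps, except with probability
$$T_0\,pR^{-\varepsilon\Lambda}\le24R^{B_*+1-\varepsilon\Lambda}.$$
This is $o(1)$ once $\varepsilon\Lambda\ge B_*+2$, which holds for large $\Lambda$. Applying this to the last $T_0$ rounds shows that, on $\mathcal E$ and for any initial teacher,
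$$\|{\rm Law}(J_T|\text{data})-\tilde\nu\|_{\rm TV}=o(1)\qquad\text{for all }T\ge T_0.\tag{16}$$
Finally, $1/p\le2R^{8\Lambda}$ and $R\le2\eta\sqrt{2n/\alpha}\le\eta n/\alpha$. Hence $T_0\le(\eta n/\alpha)^C$ for large $C$.

### C.5 Evaluation of the Gen-Error

Let $\nu'=\tilde\nu$ on $\mathcal E$, and let $\nu'=\nu^*$ otherwise. The function $f$ and both terms in its decomposition (13) are bounded in absolute value by $\beta n'/n$. This variable has $L^2$ norm at most $\sqrt2\,\beta/d\le2\sqrt\Lambda\,Ru$.

By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $o(u)$ to each expectation below. On $\mathcal E$, we have $|f|\le C_0u$. Thus (16) yields
$$\mathbb Ef(J_T)=\mathbb E\sum_j\nu'(j)\kappa(j)V_{h(j)}+\mathbb E\sum_j\nu'(j)\zeta(j)+o(u).\tag{17}$$

*The first term.* Call $j$ favorable if it has positive level and $V_{h(j)}\ge c_1u/2$. The exponent in (15) is at most $c_1Ru/2$ at unfavorable vertices. On $\mathcal E$, part (d) shows that it is at least $c_1Ru$ at the end of some arm. By (9), the unfavorable vertices have total $\tilde\nu$-mass at most
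$$R^{4+o(1)-c_1\sqrt\Lambda/2}.$$
This is $o(1)$ if $c_1\sqrt\Lambda\ge12$. Since $\kappa\ge1$ at favorable vertices and $|V_h|\le C_0u$ on $\mathcal E$, the first term of (17) is at least $c_1u/2-o(u)$.

*The second term.* By (15), ${\rm KL}(\nu'\|\nu^*)\le\delta L$ for a deterministic $\delta=o(1)$. For $t>0$, the Donsker–Varadhan inequality gives
$$-\sum_j\nu'(j)\zeta(j)\le\frac1t\Big(\delta L+\log\sum_j\nu^*(j)e^{-t\zeta(j)}\Big).$$
The law $\nu^*$ depends only on the counts and types. Condition on these, apply Jensen's inequality and Hoeffding's lemma, and then use $\mathbb En'=n/d$. This gives
$$-\mathbb E\sum_j\nu'(j)\zeta(j)\le\frac{\delta L}t+\frac{tu^2}{8L}.$$
With $t=L\sqrt{8\delta}/u$, the right side is $u\sqrt{\delta/2}=o(u)$.

For sufficiently small $c$, we conclude that $\mathbb Ef(J_T)\ge c_1u/4$ in every block. Summing over the $d$ blocks,
$$\overline{\rm gen}_T\ge\frac{c_1du}{4\beta}=\frac{c_1}4\sqrt{\frac{dL}n}\ge\frac{c_1}{8\sqrt\Lambda}\sqrt{\frac\alpha n}.$$
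The last step uses $dL\ge\gamma/(2\Lambda)\ge\alpha/(4\Lambda)$. Decreasing $c$ if necessary proves (4). ∎

## Appendix D. Proof of Corollary 1

The bounds on the gen-error are Theorems 1 and 2 with $\eta=\lambda$.

The dataset $\hat S_{\rm u}$ is a function of $(W,S_{\rm u})$, and $S_{\rm u}$ is independent of $S_{\rm l}$. For a balanced rule, (2) therefore gives
$$I(\hat S_{\rm u};S_{\rm l})\le I(W;S_{\rm l}|S_{\rm u})\le2\beta\,\overline{\rm gen}_\infty\le2\beta^2/n.$$

For an unbalanced rule, take the problem of Theorem 2. Given both datasets, the law of the student $W'$ has density at most $e^\beta$ with respect to the law obtained by deleting the labeled term from (1). The latter depends only on $\hat S_{\rm u}$, so $I(W';S_{\rm l}|\hat S_{\rm u})\le\beta$. By (4), (5) and the chain rule,
$$2c^2\alpha\le I(W';S_{\rm l})\le I(\hat S_{\rm u};S_{\rm l})+\beta.$$
Substituting $\beta=\alpha/(1+\lambda)$ in both displays proves the corollary. ∎
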